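# A Moment Hierarchy for Off-Policy Evaluation in Bounded-Density Linear MDPs with Arbitrary Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the shortest honest confidence interval for a policy value in a linear Markov decision process (MDP), instance by instance, with no assumption on the covariance $\Sigma$ of the logged features. We assume i.i.d. transitions, known rewards, known simplex features of fixed dimension, and $S$ states with transition probabilities bounded by a known multiple of $1/S$. The characterization is locally minimax, and holds up to a vanishing error and constant factors in the sample size.

Each moment of the transition parameters has an explicit cost in samples, set by $S$ and the eigenvalues of $\Sigma$. The optimal interval consists of the values compatible with the affordable moments, and one procedure attains it without knowing $\Sigma$. For fixed $\Sigma$, the interval shrinks only at sample sizes of order $S^{1-1/k}$, and every integer $k\ge2$ occurs. If the mean logged feature is interior, this staircase persists when validity is required over all linear MDPs. We give instances where the semiparametric efficiency bound overstates the required sample size by an arbitrarily large factor.

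## 1. Introduction

Off-policy evaluation (OPE) asks for the value of a target policy, given transitions logged under another policy. In a linear MDP (Yang & Wang, 2019; Jin et al., 2020), the transition law is linear in a known feature vector. This permits conclusions about actions that the log never contains. Xie et al. (2023) asked how much the structure is worth. They derived and attained the semiparametric efficiency bound for a fixed MDP whose logged features have an invertible covariance $\Sigma$.

Two difficulties lie outside that analysis. The number of states $S$ may far exceed the sample size $n$, and some feature directions may be logged rarely or never.

The second difficulty is usually measured by the coverage coefficient $b^\top\Sigma^{-1}b$, where $b$ is the expected discounted sum of the target policy's features. Coefficients of this form control the error of regression methods and are unavoidable in the worst case (Duan et al., 2020). They need not describe a given instance. Transition probabilities must be nonnegative at unlogged state-action pairs too, and this ties unobserved directions to observed ones. We therefore ask:

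> *For a given linear MDP, logging distribution and sample size, exactly which policy values can the data rule out?*

We answer this for i.i.d. transitions, known rewards, simplex features of fixed dimension and bounded transition densities. The answer concerns accuracy that is arbitrarily small but fixed. Our contributions are the following.

- **The limit of inference.** Consider a $k$-th moment of the transition parameters, taken over states, along eigenvectors of $\Sigma$ with eigenvalues $\sigma_{j_1},\dots,\sigma_{j_k}$. Its cost is
$$S^{1-1/k}\big/(\sigma_{j_1}\cdots\sigma_{j_k})^{1/k},$$
or the cost of one of its factors if that is larger. Uniformly over small perturbations and relabelings of an instance, no honest interval can exclude a value that is compatible with the affordable moments (Theorem 3.4).
- **An optimal procedure.** An interval built from products of ridge estimates excludes all other values (Theorem 4.1). Its sample size is optimal up to a factor independent of $S$, $\Sigma$ and the instance (Corollary 4.2).
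- **Validity without a known density bound.** For fixed $\Sigma$ with an interior mean feature, we also find the exact limit, at bounded-density instances, for intervals that are valid over all linear MDPs (Theorem 5.1).
- **Separations.** Every exponent $1-1/k$ with $k\ge2$ occurs, as do fractional powers of eigenvalues. In these examples the coverage coefficient and the efficiency bound can be made arbitrarily large while the sample requirement stays bounded (Proposition 6.1).

### 1.1. Additional Related Work

**Linear OPE and coverage.** Kallus & Uehara (2022) and van der Laan et al. (2025) develop efficiency theory for other MDP models. Min et al. (2021) sharpen regression bounds by variance weighting. Perdomo et al. (2023) characterize when linear estimators succeed under realizability, and Amortila et al. (2026) unify the corresponding coverage parameters. The regression estimators in these works see a next state only through its features. They do not use the event that two transitions reach the same state, which is the source of our higher moments.

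Uehara & Sun (2022) use likelihood-based confidence sets, whose guarantees scale with the complexity of the model class. Here that complexity grows linearly in $S$. Khan et al. (2024) bound values beyond overlap using smoothness.

**Ideas used from elsewhere.** Bounding mixture components through nonnegativity is classical in ecological inference (Cross & Manski, 2002). Uniqueness of sparse nonnegative solutions is also known (Donoho & Tanner, 2005).

Collision statistics and the exponents $1-1/k$ come from distribution testing (Raskhodnikova et al., 2009; Valiant, 2011; Acharya et al., 2017). Our lower bound uses moment-matching priors (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016) and the reduction from honest intervals to testing (Low, 1997). To our knowledge, the instance-wise limit for an arbitrary spectrum of $\Sigma$ is new.

## 2. Preliminaries

**Linear MDPs.** The state space $\mathcal S$ has $S$ elements, the action space is finite, and $\gamma\in(0,1)$ is the discount factor. Transitions and rewards are
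$$P(y\mid s,a)=\phi(s,a)^\top u(y)/S,\qquad R(s,a)=\phi(s,a)^\top\omega .$$
The features $\phi(s,a)\in\mathbb R^d$ and the vector $\omega$ are known. The map $u$ is unknown, and $u/S$ is the parameter $\nu_0$ of Xie et al. (2023).

**Off-policy evaluation.** We observe $n$ i.i.d. transitions $(s_i,a_i,s_i')$ with $(s_i,a_i)\sim\mu$. Put $\phi_i=\phi(s_i,a_i)$ and $\Sigma=\mathbb E[\phi_i\phi_i^\top]$. Let $z(y)$ be the mean feature of the target policy at state $y$, and let $\Phi$ be the mean of $z$ under the initial distribution. With $A=S^{-1}\sum_yu(y)z(y)^\top$, set
$$\theta=\sum_{t\ge0}\gamma^tA^t\omega,\qquad b=\sum_{t\ge0}\gamma^t(A^\top)^t\Phi,\qquad v=\Phi^\top\theta. \tag{1}$$
The target is $v$, and the value function is $V(y)=z(y)^\top\theta$. We call $u$ the *model*, and everything else, including $\mu$, the *environment*.

**Honest intervals.** Fix $\delta\in(0,1/2)$. An interval $\mathsf C$ is *honest* over a class of models if $\mathbb P_u(v\in\mathsf C)\ge1-\delta$ for every $u$ in the class. In our lower bounds, $\mathsf C$ may be randomized and may use $\mu$.

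**The efficiency bound.** We use the next result only for comparison. It is equation (8) of Xie et al., written as a minimum.

**Theorem 2.1** (Xie et al., 2023). *Under their Assumptions 3.1–3.3, which include invertibility of $\Sigma$, the transitions contribute to the efficiency bound the term*
$$\mathcal V=\gamma^2\min_{h\in\mathbb R^d}\sum_y\|V(y)b-h\|^2_{\Delta(y)^{-1}},\qquad \Delta(y)=S\,\mathbb E\Big[\frac{\phi_i\phi_i^\top}{\phi_i^\top u(y)}\Big]. \tag{2}$$

**Notation.** We write $|x|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\mathbf 1$ for the all-ones vector. An interval $I$ has length $|I|$ and closed $\varepsilon$-neighborhood $[I]_\varepsilon$. For $\alpha\in\mathbb N^d$, put $x^\alpha=\prod_jx_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Finally, $a\ll b$ means $a/b\to0$.

## 3. The Limit of Inference in Linear MDPs

**Assumption 3.1.** All features lie in a compact convex subset $Z$ of the probability simplex, and $Z$ spans $\mathbb R^d$.

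**Assumption 3.2.** Models satisfy $S^{-1}\sum_yu(y)=\mathbf 1$ and take values in a known compact convex set $U$. The set $U$ has $\mathbf 1$ in its interior, and $z^\top u\ge0$ for all $z\in Z$ and $u\in U$.

A basic example is the full simplex $Z$ with $U=[0,B_0]^d$ and $B_0>1$. We hold $(Z,U,\Phi,\omega,\gamma,\delta)$ fixed, and constants may depend on them. Until Section 5, honesty refers to the class in Assumption 3.2.

The *profile* of a model is the empirical measure
$$G_u=\frac1S\sum_y\delta_{(z(y),u(y))}.$$
It belongs to the compact convex set $\mathcal G$ of probability measures on $Z\times U$ with $\int u\,dG=\mathbf 1$. We equip $\mathcal G$ with the 1-Wasserstein distance $W$. Two models have close profiles exactly when, after a relabeling of states, their pairs $(z(y),u(y))$ are close on average.

For $G\in\mathcal G$, put $A(G)=\int uz^\top dG$ and define $\theta(G),b(G),v(G)$ by (1). If $\zeta\in Z$, then $A^\top\zeta=\int z\,(\zeta^\top u)\,dG\in Z$. Since $Z$ spans $\mathbb R^d$, the powers of $A$ are uniformly bounded. The resolvent identity gives
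$$v(G')-v(G)=\gamma\,b(G)^\top\{A(G')-A(G)\}\,\theta(G'). \tag{3}$$
In particular, $v$ is Lipschitz in $A$.

Write $\Sigma=\sum_j\sigma_jq_jq_j^\top$ with orthonormal $q_j$, and let $Q$ have rows $q_j^\top$.

**Definition 3.3.** The *cost* of a nonzero $\alpha\in\mathbb N^d$ is
$$N_\alpha=\max_{0\ne\beta\le\alpha}\Big(\frac{S^{|\beta|-1}}{\sigma^\beta}\Big)^{1/|\beta|}\in(0,\infty]. \tag{4}$$
Two profiles *agree on* a set $\mathcal J\subseteq\mathbb N^d$ if
$$\int f(z)\,(Qu)^\alpha\,d(G'-G)=0\qquad\text{for all continuous }f\text{ and all }\alpha\in\mathcal J.$$
The *moment interval* is
$$I(G,\mathcal J)=\{v(G'):G'\in\mathcal G\text{ agrees with }G\text{ on }\mathcal J\}.$$

It is a continuous image of a compact convex set, hence a compact interval.

Consider environments, models $u_m$ and sample sizes $n_m$, indexed by $m$. We call the sequence *convergent* if
$$G_{u_m}\to G,\qquad Q_m\to Q,\qquad n_m/N_{m,\alpha}\to\rho_\alpha\in[0,\infty]\quad\text{for every }\alpha\ne0.$$
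Every sequence has a convergent subsequence, so this places no restriction on how $n$, $S$ and $\Sigma$ are related. Set $\rho_0=\infty$ and
$$\mathcal J_+=\{\alpha:\rho_\alpha>0\},\qquad \mathcal J_\infty=\{\alpha:\rho_\alpha=\infty\}.$$
Both sets are closed under decreasing $\alpha$. Moment intervals at $G$ are formed with the limiting matrix $Q$.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold along a convergent sequence. For any honest intervals $\mathsf C_m$ and any $\varepsilon>0$,*
$$\liminf_{m\to\infty}\ \sup_{u:\,W(G_u,G)\le\varepsilon}\ \mathbb P_u\big(I(G,\mathcal J_+)\subseteq[\mathsf C_m]_\varepsilon\big)\ \ge\ 1-2\delta, \tag{5}$$
*where the supremum is over $U$-valued models in the $m$-th environment.*

The proof is in Appendix A. The intervals may be tailored to $G$. The supremum prevents them from knowing in advance which state carries which parameter.

Suppose that $\Sigma$ is fixed and $S\to\infty$. Then $N_\alpha\asymp S^{1-1/|\alpha|}$ if $\alpha$ involves only positive eigenvalues, and $N_\alpha=\infty$ otherwise. Let $I_k(G)$ be the moment interval for the finite-cost indices with $|\alpha|\le k$. Whenever
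$$S^{1-1/k}\ll n\ll S^{1-1/(k+1)},$$
both $I(G,\mathcal J_+)$ and $I(G,\mathcal J_\infty)$ equal $I_k(G)$. These intervals decrease to $I_\infty(G)$, the values of profiles with the same law of $(z,\Sigma u)$. This is what remains with unlimited data.

The usual coverage condition is tied to the first level, and it is decisive for interior instances.

**Proposition 3.5.** *Fix $\Sigma$ and $G\in\mathcal G$.*

1. *If $b(G)\in\operatorname{range}\Sigma$, then $I_1(G)=\{v(G)\}$.*
2. *If $b(G)\notin\operatorname{range}\Sigma$, the support of $G$ lies in $Z\times\operatorname{int}U$, and $\operatorname{Var}_G(z^\top\theta)>0$, then $|I_\infty(G)|>0$.*

## 4. Optimal Confidence Intervals in Linear MDPs

Let $B=\max_{u\in U}|u|$. Let $f_1,f_2,\dots$ list all monomials in $z$, starting with the $d$ coordinates.

For each $k\le n$, form $k$ disjoint folds of $\lfloor n/k\rfloor$ observations. On fold $g$, compute the ridge estimate
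$$\widehat u_g(y)=S\,K_g\sum_{i\in\text{fold }g}\phi_i\,1\{s_i'=y\},\qquad K_g=\Big(\mathrm{Id}+\sum_{i\in\text{fold }g}\phi_i\phi_i^\top\Big)^{-1}.$$
When $n\ll S$, this estimate is zero at most states. Products across folds, averaged over states, can still be accurate. Define
$$\widehat T_{k,l}=\frac1S\sum_yf_l(z(y))\bigotimes_{g=1}^k\widehat u_g(y),\qquad D_k=\frac1S\Big\{\bigotimes_{g=1}^k(\mathrm{Id}+SK_g)-\mathrm{Id}\Big\}. \tag{6}$$
The tensor $\widehat T_{k,l}$ estimates $T_{k,l}(G_u)$, where $T_{k,l}(G)=\int f_l(z)u^{\otimes k}dG$. The positive definite matrix $D_k$ describes the shape of its error.

**Algorithm 1: Moment confidence interval**

**Input:** the data, the features, the target policy, and $(Z,U,\Phi,\omega,\gamma,\delta)$.

1. Compute (6) for $k\le n$ and $l\le n+d$.
2. Let $\widehat{\mathcal G}$ consist of all $G'\in\mathcal G$ with $z$-marginal $S^{-1}\sum_y\delta_{z(y)}$ that satisfy, for all these $k,l$,
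$$\|\widehat T_{k,l}-T_{k,l}(G')\|^2_{D_k^{-1}}\le2^{k+l}c_k/\delta,\qquad c_k=2\{4(d+1)B^2\}^k. \tag{7}$$
3. Return $\widehat{\mathsf C}=\{v(G'):G'\in\widehat{\mathcal G}\}$.

The set $\widehat{\mathcal G}$ is convex and compact, so $\widehat{\mathsf C}$ is a closed interval, possibly empty.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold.*

1. *For every environment, model and $n$, with probability at least $1-\delta$, the interval $\widehat{\mathsf C}$ contains $v$ and has length at most $C\|b\|_{(\mathrm{Id}+\sum_i\phi_i\phi_i^\top)^{-1}}$.*
2. *Along every convergent sequence, and for every $\varepsilon>0$,*
$$\mathbb P_{u_m}\big(\widehat{\mathsf C}\subseteq[I(G,\mathcal J_\infty)]_\varepsilon\big)\to1 .$$

The proof is in Appendix B. Part 1 retains the usual root-$n$ rate under good coverage. Part 2 holds along every sequence with limit $G$, so it is uniform over shrinking neighborhoods.

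Theorems 3.4 and 4.1 give the same interval unless $n$ is within a constant factor of some cost. This yields a finite-sample statement.

**Corollary 4.2.** *Under Assumptions 3.1 and 3.2, for each $\varepsilon>0$ there is an integer $L$ such that the following holds for every environment, model $u$, sample size $n$ and length $w$.*

*Suppose some honest interval based on $n$ transitions has length at most $w$ with probability at least $2\delta+\varepsilon$, under every model whose profile is within $\varepsilon$ of $G_u$. Then, under $u$, Algorithm 1 with $Ln$ transitions has length at most $w+\varepsilon$ with probability at least $1-\varepsilon$.*

## 5. Validity over All Linear MDPs

The hierarchy does not depend on knowing a density bound. In this section, let $Z$ be the convex hull of the features, and put
$$\mathcal K=\{u:z^\top u\ge0\text{ for all }z\in Z\}.$$
The $\mathcal K$-valued models with mean $\mathbf 1$ are all the linear MDPs with the given features.

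Let $\overline{\mathcal G}$ be the compactly supported probability measures on $Z\times\mathcal K$ with $\int u\,dG'=\mathbf 1$. Equations (1) and (3) extend to this set. For $1\le k\le\infty$, let $\bar I_k(G)$ consist of all limits of $v(G_i')$ along sequences in $\overline{\mathcal G}$ such that
$$\int f_l(z)(\Sigma u)^{\otimes j}\,d(G_i'-G)\to0\qquad\text{for all }l\text{ and all integers }0\le j\le k. \tag{8}$$
The possible limits of $A(G_i')$ form a compact convex set, so $\bar I_k(G)$ is a compact interval. Diagonalization gives $\bar I_\infty=\bigcap_k\bar I_k$.

**Theorem 5.1.** *There is an interval $\widetilde{\mathsf C}$, using neither $U$ nor $\mu$, that is honest over all linear MDPs with the given features and has the optimality property below.*

*Consider a sequence satisfying Assumptions 3.1 and 3.2, with $S\to\infty$ and $G_{u_m}\to G$. Suppose $\Sigma$ is fixed and $\mathbb E\phi_i$ lies in the relative interior of $Z$. Let $k\ge1$ be an integer and $\varepsilon>0$.*

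1. *If $n\gg S^{1-1/k}$, then $\mathbb P_{u_m}(\widetilde{\mathsf C}\subseteq[\bar I_k(G)]_\varepsilon)\to1$.*
2. *If $n\ll S^{1-1/(k+1)}$, then any intervals honest over all linear MDPs satisfy (5) with $\bar I_k(G)$ in place of $I(G,\mathcal J_+)$.*
3. *For arbitrary sample sizes, any such intervals satisfy (5) with $\bar I_\infty(G)$.*

The construction and proof are in Appendix C. When $Z$ is the simplex, the interior condition says that each feature coordinate has positive mean. It can hold when $\Sigma$ has rank one.

Thus there are three possibilities for a desired length $w$ different from all the numbers $|\bar I_k|$:

- If $w>|\bar I_1|$, any diverging sample size suffices, however large $S$ is.
- If $|\bar I_k|<w<|\bar I_{k-1}|$, the threshold is $S^{1-1/k}$.
- If $w<|\bar I_\infty|$, no sample size suffices.

## 6. Examples

**Every level occurs.** Fix $k\ge2$ and let $d=2k$. For $0\le j<d$, put $\vartheta_j=(2j+1)\pi/d$, and define
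$$\mathbf c=(\cos\vartheta_j)_j,\qquad \mathbf s=(\sin\vartheta_j)_j,\qquad \mathbf p=((-1)^j)_j .$$
Extend these to an orthogonal basis of $\mathbf 1^\perp$ whose vectors have entries in $[-1,1]$. Let $Z$ be the simplex and $U=[0,B_0]^d$, with any $B_0\ge d$. Include $d$ unlogged actions with the unit vectors $e_j$ as features.

Divide the states into $d$ equal blocks. In block $j$, let $u(y)=de_j$, and let the target action have feature $z(y)=(\mathbf 1+(-1)^j\mathbf p)/d$. Set $\Phi=(\mathbf 1+\mathbf p)/d$ and $\omega=(\mathbf 1+\mathbf p)/2$. The target policy stays in even blocks and has value $1/(1-\gamma)$.

The logged actions have features $(\mathbf 1\pm g/2)/d$ in every state, where $g$ is a basis vector and the sign is fair. Independently of the state, choose $g=\mathbf s$ with probability $\lambda$. Choose each basis vector other than $\mathbf c,\mathbf s$ with probability $\tau/d$, and choose $\mathbf c$ otherwise.

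**Proposition 6.1.** *Let $S\to\infty$, with $0\le\tau\le\lambda\le1/3$ and $3\lambda\ge S^{-(k-2)/(2k-2)}$. Put*
$$n^*=\min\{1/\tau,\ S^{1-1/k}\lambda^{-1/k}\}.$$

1. *If $n\gg n^*$, then $|\widehat{\mathsf C}|\to0$ in probability.*
2. *If $n\ll n^*$, then all honest intervals satisfy (5) with the interval $[1/(1-\gamma^2),\,1/(1-\gamma)]$.*
3. *For $\tau=0$ and $\lambda=1/3$, the same threshold holds under honesty over all linear MDPs.*
4. *For $\tau>0$, both $b^\top\Sigma^{-1}b$ and the expression (2) are of order $1/\tau$.*

An efficient Wald interval therefore needs $n\gg1/\tau$ to be short, and $1/\tau$ can exceed $n^*$ by any factor. This is consistent with Theorem 2.1. That bound concerns regular estimators, while this instance lies on the boundary of the model.

The logged data see the center of mass of $u(y)$ on a regular polygon. Second moments certify that it is a vertex, and a $k$-th moment reveals the parity of that vertex.

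**Sparse transitions.** Certification without coverage does not require this symmetry.

**Proposition 6.2.** *In the setting of Theorem 5.1, let $Z$ be the simplex, and suppose $u$ has at most $h$ nonzero coordinates $G$-almost surely. Suppose the range of $\Sigma$ contains $(\cos i\vartheta_j)_j$ and $(\sin i\vartheta_j)_j$ for $0\le i\le h$, for some distinct angles $\vartheta_j\in[0,2\pi)$. Then $\bar I_\infty(G)=\{v(G)\}$.*

Rank $2h+1$ suffices for this condition, whatever the value of $d$. By Theorem 5.1, every fixed accuracy can then be certified from $S^{1-c}$ transitions, for some $c>0$ depending on the instance and the accuracy. Both propositions are proved in Appendix D.

## 7. Concluding Remarks

For bounded-density linear MDPs, the number of states and the spectrum of $\Sigma$ act on honest inference only through the costs (4). First moments give the familiar coverage condition. Higher moments describe what remains possible when that condition fails.

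Our constants come from compactness and are not explicit in $d$ or the accuracy. We do not claim polynomial running time. Unknown rewards and vanishing accuracy are not treated. Section 5 also leaves open ill-conditioned sequences of covariances without a known density bound.

## A. The Lower Bound

### A.1. Reductions

We usually omit the index $m$. It suffices to prove (5) along a further subsequence of any subsequence. We may therefore assume that $S$ is constant or diverges, and that each $\ell_j=n\sigma_j/S$ converges in $[0,\infty]$.

Let $F=\{j:\lim\ell_j>0\}$, and let $E$ be its complement. Write $\mathcal J=\mathcal J_+$, and let $\mathcal J_E$ consist of its elements supported on $E$. By (4),
$$n/N_\alpha=\min_{0\ne\beta\le\alpha}(S\ell^\beta)^{1/|\beta|}.$$
Thus $\alpha\in\mathcal J$ if and only if $\liminf S\ell^\beta>0$ for all $\beta\le\alpha$. Consequently,
$$\mathcal J=\mathbb N^F\times\mathcal J_E,\qquad S\ell_*\to0,\quad\text{where }\ell_*=\sup\{\ell^\alpha:\alpha\in\mathbb N^E\setminus\mathcal J_E\}. \tag{9}$$
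An empty supremum is zero. For the second claim, eventually $\ell_j\le1$ on $E$, so $\ell^\alpha$ decreases in $\alpha\in\mathbb N^E$. Hence $S\ell^\alpha\to0$ for each $\alpha\notin\mathcal J_E$. By Dickson's lemma, $\mathbb N^E\setminus\mathcal J_E$ has finitely many minimal elements, and one of them attains the supremum.

**Coordinates.** Let $G^0,G^1,G^2$ be profiles that agree on $\mathcal J$. For use in Appendix C, we allow $G^i$ to live on $Z\times U^i$, where each $U^i$ is as in Assumption 3.2. Choose $B$ and $r\le1$ so that each $U^i$ has norm at most $B$ and contains the ball of radius $r$ around $\mathbf 1$.

Put $x=Q(u-\mathbf 1)$ with the limiting $Q$. It has mean zero under each $G^i$, and $|x|\le2B$. Since $\mathcal J$ is closed under decreasing indices, agreement holds for the monomials $x^\alpha$ too. By (9) and the Stone–Weierstrass theorem:

- the three profiles give the same law to $t=(z,x_F)$;
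- for almost every $t$, their conditional laws $H^i_t$ of $x_E$ have equal moments of all orders in $\mathcal J_E$.

Fix $\eta\in(0,1)$. Let $G^i_\eta$ be the image of $G^i$ under $u\mapsto(1-\eta)u+\eta\mathbf 1$, and define
$$\Psi(x)=\mathbf 1+(1-\eta)Q_m^\top x .$$
For large $m$, every $x$ within $\eta r/4$ of $Q(U^i-\mathbf 1)$ satisfies
$$\Psi(x)\in U^i,\qquad \phi^\top\Psi(x)\ge\eta/2\quad\text{for all }\phi\in Z. \tag{10}$$
Indeed, $Q_m^\top Q\to\mathrm{Id}$, so $\Psi(x)=(1-\eta)w+\frac\eta2\mathbf 1+\frac\eta2(\mathbf 1+e)$ with $w\in U^i$ and $|e|\le r$.

**Poisson sampling.** For an array $u$ that need not have mean $\mathbf 1$, let $\Pi_u$ be the law of independent Poisson processes, one for each $y$, with intensities $(n/S)\phi^\top u(y)\,d\mu$.

Suppose $u(y)=\Psi(x(y))$ and $u'(y)=\Psi(x'(y))$ satisfy the inequality in (10). Using $\log t\le t-1$,
$$\mathrm{KL}(\Pi_u\|\Pi_{u'})\le\frac nS\sum_y\int\frac{\{\phi^\top(u-u')(y)\}^2}{\phi^\top u'(y)}\,d\mu\le\frac2\eta\sum_y\sum_j\ell_j\{x_j(y)-x_j'(y)\}^2. \tag{11}$$
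For two models, the same bound holds for $n$ i.i.d. transitions, because KL divergence is at most $\chi^2$ divergence.

### A.2. Indistinguishable Mixtures

**Lemma A.1.** *Suppose $\ell_j\le1$ on $E$. Fix $x_F$ and put $g_h=\phi^\top\Psi(x_F,h)$. Let $H,H'$ be laws on*
$$\{h\in\mathbb R^E:|h|\le3B,\ g_h\ge\eta/2\text{ on }Z\}$$
*with equal moments of all orders in $\mathcal J_E$. Let $p_H,p_{H'}$ be the corresponding mixtures of Poisson processes with intensity $(n/S)g_h\,d\mu$. Then $\chi^2(p_{H'}\|p_H)\le C\ell_*$, where $C$ depends only on $d,B,\eta$.*

*Proof.* Relative to the process with intensity $(n/S)\mu$, the density at a configuration $\xi$ is
$$p_h(\xi)=\exp\Big\{-\frac nS\int(g_h-1)\,d\mu\Big\}\prod_{(s,a)\in\xi}g_h(s,a).$$
It is an entire function of $h\in\mathbb C^E$. It does not depend on coordinates with $\ell_j=0$, which we discard.

For complex $h$ and $h'$ in the support of $H$, the Poisson product formula gives
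$$\int\frac{|p_h|^2}{p_{h'}}=\exp\Big\{\frac nS\int\frac{|g_h-g_{h'}|^2}{g_{h'}}\,d\mu\Big\}\le\exp\Big\{\frac2\eta\sum_{j\in E}\ell_j|h_j-h_j'|^2\Big\}.$$
Let $\|p\|_*^2=\int|p|^2/p_H$. Jensen's inequality gives $1/p_H\le\int p_{h'}^{-1}dH(h')$. Hence
$$\|p_h\|_*\le C_1:=e^{81dB^2/\eta}\qquad\text{whenever }|h_j|\le6B/\sqrt{\ell_j}\text{ for all }j.$$

Expand $p_h=\sum_\alpha w_\alpha h^\alpha$. Cauchy's formula on this polydisc and Minkowski's inequality give $\|w_\alpha\|_*\le C_1\ell^{\alpha/2}(6B)^{-|\alpha|}$. The terms in $\mathcal J_E$ cancel between the mixtures, so
$$\|p_{H'}-p_H\|_*\le\sum_{\alpha\notin\mathcal J_E}2(3B)^{|\alpha|}\|w_\alpha\|_*\le2^{d+1}C_1\sqrt{\ell_*}.\qquad\square$$

The constant does not involve $n/S$. This lets us treat designs in which some directions are resolved at every state while others are almost invisible.

**Lemma A.2.** *Suppose $S\to\infty$ and $S^{-1}\sum_y\delta_{z(y)}$ converges to the common $z$-marginal $G_z$ of the $G^i$. There are random $U^i$-valued models $u^i$ whose profiles converge in probability to $G_\eta^i$. The three marginal laws of their $n$ transitions have pairwise total variation distance tending to zero.*

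*Proof.* **Constructing the priors.** An optimal coupling gives laws $\kappa_y$ on $Z$ with average $G_z$ and
$$S^{-1}\sum_y\int|\zeta-z(y)|\,d\kappa_y(\zeta)\to0 .$$
Independently for each $y$, draw $\zeta(y)\sim\kappa_y$. Then draw $x_F(y)$ from its common conditional law given $z=\zeta(y)$. With $t(y)=(\zeta(y),x_F(y))$, draw $x_E^i(y)\sim H^i_{t(y)}$.

Averaged over $y$, the law of $(\zeta(y),x^i(y))$ is that of $(z,x)$ under $G^i$. The average $\bar x^i$ of the vectors $x^i(y)$ therefore has mean zero, and $\mathbb E|\bar x^i|^2\le4B^2/S$. Put
$$u^i(y)=\Psi(x^i(y)-\bar x^i)$$
if $|\bar x^i|\le\eta r/4$, and put $u^i\equiv\mathbf 1$ otherwise. By (10), this is a $U^i$-valued model with mean exactly $\mathbf 1$. Chebyshev's inequality for Lipschitz test functions shows that its profile converges in probability to $G_\eta^i$.

**Removing the dependence.** Let $\mathbf t=(t(y))_y$ and $c^i=\mathbb E[\bar x^i\mid\mathbf t]$. The event that all $|c^i|\le\eta r/4$ depends only on $\mathbf t$, and its probability tends to one. On this event, put
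$$\widetilde u^i(y)=\Psi(x^i(y)-c^i),$$
and put $\widetilde u^i\equiv\mathbf 1$ otherwise.

The vectors $c^i$ and $\bar x^i$ coincide on $F$. Outside the exceptional events, (11) bounds $\mathrm{KL}(\Pi_{u^i}\|\Pi_{\widetilde u^i})$ by
$$\frac{2S}\eta\sum_{j\in E}\ell_j(\bar x_j^i-c_j^i)^2 .$$
The expectation of this bound is $O(\sum_{j\in E}\ell_j)\to0$. By Pinsker's inequality, $\mathbb E\Pi_{u^i}$ and $\mathbb E\Pi_{\widetilde u^i}$ merge in total variation.

**Matching moments.** Condition on $\mathbf t$ in the good event. The vectors $\widetilde u^i(y)$ are now independent over $y$, and the $F$-coordinates of $x^i(y)-c^i$ do not depend on $i$.

If a coordinate $j$ occurs in some $\alpha\in\mathcal J_E$, its conditional means agree, so $c^i_j$ does not depend on $i$. The three laws of $x_E^i(y)-c_E^i$ therefore still have equal moments of all orders in $\mathcal J_E$.

By Lemma A.1 and additivity, the conditional mixtures have pairwise KL divergence at most $CS\ell_*$, which vanishes by (9). Averaging over the common law of $\mathbf t$ shows that the three laws $\mathbb E\Pi_{u^i}$ merge.

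**Returning to a fixed sample size.** Under any model, the total Poisson count has law $\mathrm{Poi}(n)$. Given the count, the points are i.i.d. transitions. Total variation between mixtures increases with the sample size, and $\mathbb P(\mathrm{Poi}(n)\ge n)\ge1/2$. The distance for $n$ transitions is therefore at most twice the Poisson distance. $\square$

### A.3. Proof of Theorem 3.4

Let $G^0=G$, and let $G^1,G^2$ attain the endpoints of $I(G,\mathcal J)$. Choose $\eta$ so that $W(G_\eta^0,G)<\varepsilon/2$ and $|v(G_\eta^i)-v(G^i)|<\varepsilon/2$. If $S\to\infty$, take the priors from Lemma A.2.

If $S$ is constant, pass to a subsequence on which each pair $(z_m(y),u_m(y))$ converges. Let $x^0(y)$ and $t(y)$ be the coordinates of its limit. For $i=1,2$, set $x^i(y)=\mathbb E_{G^i}[x\mid t=t(y)]$.

Each $x^i$ averages to zero and lies in the convex set $Q(U-\mathbf 1)$. Thus $u^i=\Psi(x^i)$ is a model. Its matrix $A$ tends to $A(G_\eta^i)$, and the profile of $u^0$ tends to $G_\eta^0$. The three arrays $x^i$ coincide on $F$, so the data laws merge by (11). We use these models as degenerate priors.

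In either case, let $\bar{\mathbb P}^i$ be the data law under prior $i$. Honesty gives
$$\bar{\mathbb P}^i\big(v(G^i)\in[\mathsf C_m]_\varepsilon\big)\ge1-\delta-o(1).$$
The laws merge, so under $\bar{\mathbb P}^0$ both endpoints belong to $[\mathsf C_m]_\varepsilon$ with probability at least $1-2\delta-o(1)$. The whole interval then does too. Prior $0$ gives probability $1-o(1)$ to models with $W(G_u,G)\le\varepsilon$, and (5) follows. $\square$

### A.4. Proof of Proposition 3.5

Agreement of first moments gives $\Sigma A(G')=\Sigma A(G)$. Part 1 follows from (3).

For part 2, choose $h\in\ker\Sigma$ with $b^\top h\ne0$, and write $V=z^\top\theta(G)$. Let $G_t$ be the image of $G$ under $u\mapsto u+th(V-\mathbb E_GV)$. For small $t$, it belongs to $\mathcal G$ and has the same law of $(z,\Sigma u)$. By (3), the derivative of $v(G_t)$ at zero is $\gamma\,b^\top h\operatorname{Var}_G(V)\ne0$. $\square$

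## B. Analysis of Algorithm 1

### B.1. Two Lemmas

**Lemma B.1.** *Conditionally on all logged pairs $(s_i,a_i)$,*
$$\mathbb E\|\widehat T_{k,l}-T_{k,l}(G_u)\|^2_{D_k^{-1}}\le c_k .$$

*Proof.* Put $\xi_i(y)=S\,1\{s_i'=y\}-\phi_i^\top u(y)$. These variables are centered, with variance at most $SB$. For $y\ne y'$, their covariance is at most $B^2$ in absolute value. The ridge error is
$$e_g(y):=\widehat u_g(y)-u(y)=K_g\Big\{\sum_{i\in\text{fold }g}\phi_i\xi_i(y)-u(y)\Big\}.$$
We have $\sum_{i\in\text{fold }g}\phi_i^\top K_g\phi_i\le d$ and $K_g\preceq\mathrm{Id}$. With $c=(d+1)B^2$, it follows that
$$\big|\mathbb E[e_g(y)^\top K_g^{-1}e_g(y')]\big|\le\begin{cases}cS,&y=y',\\ c,&y\ne y'.\end{cases}$$

Expand $\widehat T_{k,l}-T_{k,l}(G_u)=\sum_\Gamma X_\Gamma$ over nonempty sets $\Gamma$ of folds. The term $X_\Gamma$ has the factor $e_g(y)$ for $g\in\Gamma$ and $u(y)$ otherwise. Let $K_\Gamma$ be the tensor product with factor $K_g$ for $g\in\Gamma$ and $\mathrm{Id}$ otherwise. Then
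$$D_k=\sum_\Gamma S^{|\Gamma|-1}K_\Gamma. \tag{12}$$
Since the folds are independent and $|f_l|\le1$,
$$\mathbb E\|X_\Gamma\|^2_{K_\Gamma^{-1}}\le S^{-2}c^k\,(S\cdot S^{|\Gamma|}+S^2)\le2c^kS^{|\Gamma|-1}.$$
By (12), $\mathbb E\|X_\Gamma\|^2_{D_k^{-1}}\le2c^k$. Apply the triangle inequality in $L^2$ to the fewer than $2^k$ terms. $\square$

**Lemma B.2.** *Let a fold have $n'$ observations, and let $t\ge1$. With probability at least $1-4d/t$, we have $q_j^\top K_gq_j\le2t/(n'\sigma_j+t)$ for all $j$.*

*Proof.* Let $\Lambda$ be the Gram matrix of the fold, and put $M=(n'\Sigma+t\,\mathrm{Id})^{-1/2}$. Since $|M\phi_i|^2\le1/t$,
$$\mathbb E\|M(\Lambda-n'\Sigma)M\|_F^2\le n'\,\mathbb E|M\phi_i|^4\le d/t .$$
With the stated probability, this norm is at most $1/2$. Then
$$\Lambda+\mathrm{Id}\succeq(\Lambda+t\,\mathrm{Id})/t\succeq(n'\Sigma+t\,\mathrm{Id})/(2t).$$
Inverting gives the claim. $\square$

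### B.2. Proof of Theorem 4.1

**Part 1.** Lemma B.1, Markov's inequality and a union bound give $G_u\in\widehat{\mathcal G}$ with probability at least $1-\delta$.

The columns of $A(G')$ are $T_{1,1}(G'),\dots,T_{1,d}(G')$, and $D_1=(\mathrm{Id}+\sum_i\phi_i\phi_i^\top)^{-1}$. On this event, (7) therefore gives
$$|b^\top\{A(G')-A(G_u)\}|\le C\|b\|_{D_1}\qquad\text{for all }G'\in\widehat{\mathcal G}.$$
Equation (3) bounds the length.

**Part 2.** Fix a nonzero $\alpha\in\mathcal J_\infty$, and let $k=|\alpha|$. The existence of such an index forces $n\to\infty$. Let $q$ be a tensor product of $k$ eigenvectors of $\Sigma_m$, with the $j$-th occurring $\alpha_j$ times. By (12), Lemma B.2 and (4),
$$q^\top D_kq=O_p\Big(\sum_{0\ne\beta\le\alpha}\frac{S^{|\beta|-1}}{n^{|\beta|}\sigma^\beta}\Big)=O_p\Big(\sum_{i=1}^k(N_\alpha/n)^i\Big)=o_p(1).$$
For each $l$, the Cauchy–Schwarz inequality, (7) and Lemma B.1 now give
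$$\sup_{G'\in\widehat{\mathcal G}}\Big|\int f_l(z)(Q_mu)^\alpha\,d(G'-G_{u_m})\Big|=o_p(1). \tag{13}$$
For $\alpha=0$, the left side is zero. By convergence, we may replace $Q_m$ and $G_{u_m}$ with $Q$ and $G$.

The profiles whose value is at distance at least $\varepsilon$ from $I(G,\mathcal J_\infty)$ form a compact set. Each violates a moment equation for some pair $(l,\alpha)$ with $\alpha\in\mathcal J_\infty$. By compactness, there are finitely many such pairs whose largest discrepancy is bounded away from zero on this set. By (13), the set is disjoint from $\widehat{\mathcal G}$ with probability tending to one. $\square$

### B.3. Proof of Corollary 4.2

Otherwise, take a counterexample for each $L=m$, with sample size $n_m$ and length $w_m$. Pass to a subsequence that is convergent for both $n_m$ and $mn_m$. Let $I=I(G,\mathcal J_+)$ be computed at sample size $n_m$.

Apply Theorem 3.4 with $\varepsilon/4$. For large $m$, some model in the assumed neighborhood gives positive probability to the joint event
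$$I\subseteq[\mathsf C_m]_{\varepsilon/4},\qquad|\mathsf C_m|\le w_m .$$
Hence $|I|\le w_m+\varepsilon/2$.

The set $\mathcal J_+$ for $n_m$ is contained in $\mathcal J_\infty$ for $mn_m$. Theorem 4.1 gives $|\widehat{\mathsf C}|\le|I|+\varepsilon/2$ with probability tending to one, a contradiction. $\square$

## C. Proof of Theorem 5.1

Write $\bar\phi=\mathbb E\phi_i=\Sigma\mathbf 1$ and $a(u)=\bar\phi^\top u$. The interior condition gives $\kappa>0$ with $\bar\phi+\kappa(\bar\phi-z)\in Z$ for all $z\in Z$. Thus $0\le z^\top u\le(1+1/\kappa)a(u)$ on $\mathcal K$. Since $Z$ spans $\mathbb R^d$,
$$|u|\le C\,a(u)\qquad\text{on }\mathcal K. \tag{14}$$
Along a sequence satisfying (8), the moments of $|u|$ through order $k$ are therefore bounded. Hence (8) extends from monomials $f_l$ to all continuous $f$.

### C.1. Construction and Part 1

Consider each $j\le n$ for which $n'=\lfloor n/j\rfloor$ satisfies
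$$\epsilon_j:=(S^{1-1/j}/n')^{1/2}\le1 .$$
Form $j$ folds, and put
$$\widehat w_g(y)=\frac S{n'}\sum_{i\in\text{fold }g}\phi_i1\{s_i'=y\},\qquad \widehat R_{j,l}=\frac1S\sum_yf_l(z(y))\bigotimes_{g=1}^j\widehat w_g(y).$$
Let $\widehat\Sigma=n^{-1}\sum_i\phi_i\phi_i^\top$ and $M_j(G')=\int|u|^jdG'\ge1$. Retain each $G'\in\overline{\mathcal G}$ that has the known $z$-marginal and satisfies, for these $j$ and all $l\le n$,
$$\Big|\widehat R_{j,l}-\int f_l(z)(\widehat\Sigma u)^{\otimes j}dG'\Big|\le2^{2j+l+1}\,\epsilon_jM_j(G')/\delta. \tag{15}$$
The retained set is convex. Let $\widetilde{\mathsf C}$ be the closure of its set of values.

**Honesty.** The calculation follows the relative-error analysis of collision counts in Acharya et al. (2017). Take any linear MDP and write $M=M_j(G_u)$.

The error $e_g(y)=\widehat w_g(y)-\Sigma u(y)$ is centered, and
$$\mathbb E|e_g(y)|^2\le\frac{S|u(y)|}{n'},\qquad |\mathbb E\,e_g(y)^\top e_g(y')|\le\frac{|u(y)||u(y')|}{n'}\quad(y\ne y').$$
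Expand as in Lemma B.1. A term with $i\ge1$ error factors has second moment at most
$$S^{-2}(S/n')^i\sum_y|u(y)|^{2j-i}+M^2(n')^{-i}\le2M^2\epsilon_j^{2i}.$$
Here we used $\sum_y|u(y)|^{2j-i}\le(SM)^{2-i/j}$, which holds because $2j-i\ge j$.

Also, $\mathbb E\|\widehat\Sigma-\Sigma\|\le n^{-1/2}\le\epsilon_j$, and both matrices have norm at most one. At $G'=G_u$, the left side of (15) thus has expectation at most
$$(2^j\sqrt2+j)\epsilon_jM\le2^{j+1}\epsilon_jM .$$
Markov's inequality and a union bound prove honesty. This step does not use (14).

**Convergence.** In part 1, the true models are bounded and $\epsilon_j\to0$ for $j\le k$. Uniformly over retained profiles,
$$\Big|\int f_l(z)(\Sigma u)^{\otimes j}d(G'-G)\Big|\le o_p(1)\,M_j(G').$$
Take the constant monomial, contract with $\mathbf 1^{\otimes j}$, and use (14). This gives $M_j(G')\le C+o_p(1)M_j(G')$. The moments $M_j$ are therefore uniformly bounded with probability tending to one, and every discrepancy tends to zero uniformly.

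By the definition of $\bar I_k$, finitely many sufficiently small discrepancies force $v(G')\in[\bar I_k]_\varepsilon$. Part 1 follows.

### C.2. Part 2

We turn approximate agreement into exact agreement. Fix $\eta\in(0,1)$, and let $(\psi_c)$ be a finite continuous partition of unity on $Z$ with supports of diameter at most $\eta$.

Put $\pi_c=\int\psi_c\,dG$. When $\pi_c>0$, let $\kappa_c$ and $H_c$ be the $z$- and $u$-marginals of $\psi_cG/\pi_c$. All sums below run over these $c$. Let $\nu$ be uniform on a ball in $U$ centered at $\mathbf 1$, and set
$$G^0=\sum_c\pi_c\,\kappa_c\otimes\{(1-\eta)H_c+\eta\nu\}.$$
This profile lies in $\mathcal G$, has the same $z$-marginal as $G$, and is within $O(\eta)$ of $G$.

Take a sequence $G_i'$ satisfying (8) whose values tend to an endpoint of $\bar I_k$. Let $H_{c,i}$ be the normalized $u$-marginal of $\psi_cG_i'$. Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most $k$ in $\Sigma u$. Define $g_{c,i}\in\mathcal P$ by
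$$\int p\,g_{c,i}\,d\nu=\frac{1-\eta}\eta\int p\,d(H_c-H_{c,i})\qquad\text{for all }p\in\mathcal P .$$
Then $\int g_{c,i}\,d\nu=0$. By (8), $g_{c,i}\to0$ uniformly on the ball. For large $i$,
$$G^1=\sum_c\pi_c\,\kappa_c\otimes\{(1-\eta)H_{c,i}+\eta(1+g_{c,i})\nu\}$$
is a compactly supported probability measure. Given $z$, its moments of $\Sigma u$ through order $k$ equal those of $G^0$.

If $\pi_c=0$, then $\int\psi_c|u|\,dG_i'\to0$ by (8) and (14). Also, $\int|u|\,dG_i'\le C$. It follows that
$$A(G^1)=A(G_i')+O(\eta)+o(1),\qquad \int u\,dG^1=\mathbf 1+h_i,\quad h_i\to0 .$$
Agreement of first moments gives $\Sigma h_i=0$.

Apply $u\mapsto(1-\eta)u+\eta\mathbf 1$ to $G^0$, and apply $u\mapsto(1-\eta)(u-h_i)+\eta\mathbf 1$ to $G^1$. These maps act on $\Sigma u$ in the same affine way, so agreement persists. Both means are now $\mathbf 1$. For large $i$, the second measure lies in $\overline{\mathcal G}$, because $\mathbf 1\in\operatorname{int}\mathcal K$.

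Construct $G^2$ from the other endpoint in the same way. The profile $G^0$ is unchanged. For small $\eta$ and large $i$, it is arbitrarily close to $G$, and $v(G^1),v(G^2)$ are arbitrarily close to the endpoints.

If $n\ll S^{1-1/(k+1)}$, then along any convergent subsequence, each monomial indexed by $\mathcal J_+$ belongs to $\mathcal P$. Apply Lemma A.2 with $U^0=U$, and with $U^1=U^2$ the intersection of $\mathcal K$ and a large ball. The last paragraph of Appendix A.3 proves part 2.

### C.3. Part 3

**Lemma C.1.** *Suppose $k=\infty$, or suppose $k\ge2$ and $a=1$ almost surely under $G$. Then every point of $\bar I_k(G)$ equals $v(G')$ for some $G'\in\overline{\mathcal G}$ that matches the moments in (8) exactly. For $k=\infty$, the law of $(z,\Sigma u)$ is the same under $G'$ and $G$.*

*Proof.* A sequence satisfying (8) is tight by (14). Let $G'$ be a weak limit point.

If $k=\infty$, all moments of $a$ are bounded, so all its powers are uniformly integrable. In the other case, $\int(a-1)^2dG_i'\to0$ and $\int a^kdG_i'\to1$, so $a^k$ is uniformly integrable. By (14), the matrix $A$, the mean of $u$ and the moments in (8) pass to the limit.

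In both cases, $a$ has the same compactly supported law under $G'$ as under $G$. Thus $G'$ has compact support by (14). The last claim follows from the Stone–Weierstrass theorem. $\square$

The endpoints of $\bar I_\infty$ are therefore attained by profiles that agree with $G$ on every index of finite cost. Lemma A.2 applies at arbitrary sample sizes, and the last paragraph of Appendix A.3 proves part 3. $\square$

## D. Proofs for the Examples

### D.1. Proof of Proposition 6.1

The profile $G$ does not depend on $S$. Because the signs are fair, the vector $\mathbf 1$ and the chosen basis diagonalize $\Sigma$. The eigenvalues have order $1$ along $\mathbf 1$ and $\mathbf c$, order $\lambda$ along $\mathbf s$, and order $\tau$ elsewhere. Put
$$a=\mathbf 1^\top u/d,\qquad X=\mathbf c^\top u/d,\qquad Y=\mathbf s^\top u/d .$$
We work along convergent subsequences.

**Part 1.** If $n\tau\to\infty$, all first moments are affordable, and they determine $A$. Otherwise we may assume $n\gg S^{1-1/k}\lambda^{-1/k}$.

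The monomials $a^2$ and $X^2$ cost $O(\sqrt S)$, and $Y^2$ costs $O(\sqrt S/\lambda)$. Since $S\lambda\ge1$ eventually, the monomials $X^iY$ with $i<k$ cost $O(S^{1-1/k}\lambda^{-1/k})$. By the lower bound on $\lambda$, all of these and their factors lie in $\mathcal J_\infty$.

An agreeing profile therefore has $a=1$ almost surely and $\mathbb E(X^2+Y^2)=1$. The vector $u/d$ is then a probability vector, so $(X,Y)$ is a convex combination of distinct points of the unit circle. Strict convexity forces $u=de_j$ for some $j$.

At these points, $(-1)^j=\sin k\vartheta_j=Y\,\mathsf U_{k-1}(X)$, where $\mathsf U_{k-1}$ is the Chebyshev polynomial of the second kind. Agreement gives
$$\mathbb E[(\mathbf p^\top z)\,Y\,\mathsf U_{k-1}(X)]=1 .$$
The $z$-marginal is unchanged, so $\mathbf p^\top z=\pm1$. Hence $\mathbf p^\top z=(-1)^j$ almost surely. It follows that $\Phi^\top A=\Phi^\top$ and $v=1/(1-\gamma)$. Apply Theorem 4.1.

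**Part 2.** Obtain $G'$ by replacing $de_j$ with $de_{d-1-j}$, keeping $z$ fixed. This reflects the angle and reverses its parity. The rewards now alternate between one and zero, so $v(G')=1/(1-\gamma^2)$.

Given $z$, the point $(X,Y)$ is uniform on a regular $k$-gon under both profiles. Trigonometric polynomials of degree below $k$ have the same average on every regular $k$-gon. Monomials without $Y$ are invariant under the reflection.

Thus a monomial in $a,X,Y$ can disagree only if it contains $Y$ and has degree at least $k$ in $(X,Y)$. By (4), its cost is at least a constant times $S^{1-1/k}\lambda^{-1/k}$. A monomial involving any other direction costs at least a constant times $1/\tau$. Hence $G'$ agrees with $G$ on $\mathcal J_+$ when $n\ll n^*$. Apply Theorem 3.4.

**Part 3.** Here $\bar\phi=\mathbf 1/d$, and $a=1$ under $G$. Lemma C.1 and the argument in part 1 give $\bar I_k(G)=\{v(G)\}$. Theorem 5.1 gives the upper bound. Part 2 gives the lower bound, since honesty over all linear MDPs implies honesty over $U$-valued models.

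**Part 4.** Every logged feature satisfies $\phi^\top u(y)\in[1/2,3/2]$. Hence
$$\tfrac23S\Sigma\preceq\Delta(y)\preceq2S\Sigma,\qquad \mathcal V\asymp\operatorname{Var}_G(V)\,b^\top\Sigma^{-1}b .$$
The value function is $1/(1-\gamma)$ on half the states and zero on the rest. Also, $b=(\mathbf 1+\mathbf p)/\{d(1-\gamma)\}$, and the eigenvalue along $\mathbf p$ has order $\tau$. $\square$

### D.2. Proof of Proposition 6.2

Let $u,u'\ge0$ satisfy $\Sigma u=\Sigma u'$, and suppose the support $J$ of $u$ has at most $h$ elements. Then $\sum_jp(\vartheta_j)(u_j-u_j')=0$ for every trigonometric polynomial $p$ of degree at most $h$.

The polynomial
$$p(\vartheta)=\prod_{j\in J}\{1-\cos(\vartheta-\vartheta_j)\}$$
vanishes at the angles indexed by $J$ and is positive at the others. Hence $u'$ is supported on $J$. Omitting one factor at a time gives $u'_j=u_j$ for each $j\in J$.

Any profile with the same law of $(z,\Sigma u)$ as $G$ is therefore equal to $G$. Lemma C.1 completes the proof. $\square$
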